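# A double inertial subgradient extragradient method for variational inequalities in p-uniformly convex Banach spaces, with a sharp parameter threshold

Claude

*Autonomous unpublished manuscript*

**2020 MSC:** 47J20, 47J25, 65K15

**Keywords:** Variational inequality; Double inertial method; Subgradient extragradient method; Banach space; Adaptive step size

**Abstract.** We extend the double inertial subgradient extragradient method, with constant inertial parameters, to $p$-uniformly convex Banach spaces. These include all $L^r$ with $1<r<\infty$. The operator is assumed quasimonotone and uniformly continuous on bounded sets, a dual solution must exist, and weak limits of feasible approximate zeros must be dual solutions. No line search or summability condition on the step sizes is used. An anchored version converges strongly, and the unanchored version converges weakly if the duality mapping is weakly sequentially continuous. For $\nu$-Hölder operators, both have best-iterate residual $o(t^{-\nu/p})$. For Lipschitz operators in Hilbert spaces, we also determine, up to its boundary, the parameter region in which the unmodified method of Tan, Chen, Li and Ou converges. This region strictly contains theirs, and convergence is linear throughout it under strong pseudomonotonicity.

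## 1. Introduction

The purpose of this paper is to strengthen the main convergence theorem of Tan, Chen, Li and Ou [1]. Let $C$ be a nonempty closed convex subset of a real Banach space $X$, and let $G:X\to X^*$. We consider the variational inequality

$$\text{find }x\in C\text{ with }\langle G(x),x'-x\rangle\ge0\quad\forall x'\in C,\tag{VI}$$

and its dual problem

$$\text{find }x\in C\text{ with }\langle G(x'),x'-x\rangle\ge0\quad\forall x'\in C.\tag{DVI}$$

The solution set $D$ of (DVI) is closed and convex. For continuous $G$ its points solve (VI), and the two problems are equivalent if $G$ is also pseudomonotone.

The extragradient method [2] projects twice onto $C$ per iteration, whereas the subgradient extragradient method [3] and the projection and contraction method [4] project once. Step sizes with summable increments avoid the need to know a Lipschitz constant [5]. Non-Lipschitz and non-Euclidean problems are usually treated by a line search or with known Hölder constants [6,7]. Methods without line search exist for locally Lipschitz operators [8,9].

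Double inertia was combined with the subgradient extragradient method in [10], and later versions include [1,11,12]. In a Hilbert space, Algorithm 3.1 of [1] is

$$\begin{aligned}
&b_t=a_t+\psi(a_t-a_{t-1}),\qquad c_t=a_t+\mu(a_t-a_{t-1}),\\
&d_t=P_C(c_t-\alpha_tG(c_t)),\qquad f_t=P_{H_t}(c_t-\upsilon\alpha_tG(d_t)),\\
&a_{t+1}=(1-\zeta)b_t+\zeta f_t,
\end{aligned}\tag{1}$$

where $H_t=\{x:\langle c_t-\alpha_tG(c_t)-d_t,x-d_t\rangle\le0\}$. Its step sizes are

$$\alpha_{t+1}=\min\left\{\frac{\theta(\|c_t-d_t\|^2+\|f_t-d_t\|^2)}{2[\langle G(c_t)-G(d_t),f_t-d_t\rangle]_+},\ \delta_t\alpha_t+\rho_t\right\}.\tag{2}$$

Here $\alpha_1>0$, $\theta\in(0,1)$, $\delta_t\ge1$, $\rho_t\ge0$ and $\sum(\delta_t-1+\rho_t)<\infty$. Throughout, a quotient with zero denominator is $+\infty$.

Theorem 1 of [1] treats pseudomonotone, Lipschitz, sequentially weakly continuous operators. It gives weak convergence and $\min_{k\le t}\|c_k-d_k\|=O(t^{-1/2})$ provided that

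$$\begin{gathered}
0<\upsilon<\tfrac2{1+\theta},\qquad\psi\in[0,1),\qquad\mu\in[0,1],\qquad\zeta\in(0,1),\\
F:=(1-\zeta)(1-\psi)^2-\zeta(1-\zeta)\psi(1+\psi)-\zeta^2\mu(1+\mu)>0.
\end{gathered}\tag{3}$$

This range contains the constant inertial parameters allowed in [10,11]; see [1, Remark 5]. The extension to Banach spaces is left open in [1, Remark 12 and Section 5]. Table 1 compares the settings.

**Table 1.** Settings of related results.

| Method | Space | Continuity of $G$ | Step sizes | Double inertia |
|---|---|---|---|---|
| [6] | Banach | uniform | line search | no |
| [7] | finite-dimensional | Hölder | known constants or line search | no |
| [10] | Hilbert | Lipschitz | nonincreasing | yes |
| [1, Thms. 1, 2], [12] | Hilbert | Lipschitz | summable growth | yes |
| [1, Thm. 8] | Hilbert | uniform | line search | yes |
| Algorithm 1 below | $p$-uniformly convex | uniform | adaptive, nonsummable growth | yes |

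This leads to two questions.

> *Can constant double inertia be used outside Hilbert spaces, with neither Lipschitz continuity nor a line search? How far can the range (3) be enlarged?*

Under Conditions (A1)–(A3) of Section 3, which follow from the hypotheses of [1, Theorem 1], we prove the following.

(i) A damped extension of (1) works in every $p$-uniformly convex space. It converges strongly with anchoring, and weakly without anchoring if the duality mapping is weakly sequentially continuous. It adapts to an unknown Hölder exponent (Theorem 1).

(ii) For Lipschitz operators in Hilbert spaces, the unmodified method (1)–(2) converges on an explicit region strictly larger than (3). Under strong pseudomonotonicity it converges linearly on the whole region (Theorem 2).

(iii) Beyond the boundary of that region, convergence can fail even for a strongly pseudomonotone operator on $\mathbb R^2$ (Theorem 3).

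Several ingredients are borrowed. The change of variables is familiar from the heavy-ball method [13]. In a Hilbert space, our threshold is the circle criterion of control theory; see [14] for such tools in optimization. The damping follows [4], the anchoring is Halpern's [15], and dual updates along cuts go back to mirror descent [16] (see also [17]). The main new step is to map the two modes of the inertial recursion to the primal space separately, which preserves the Hilbert space threshold.

Section 2 collects geometric facts. Section 3 contains the algorithm and the proofs. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

Let $p\ge2$ and $q=p/(p-1)$. A $p$-uniformly convex space $X$ is reflexive and has a $q$-uniformly smooth dual. By [18], there is then $K>0$ such that $\varphi(y)=\|y\|^q/(qK)$ is differentiable on $X^*$ and

$$\varphi(y+u)\le\varphi(y)+\langle u,\nabla\varphi(y)\rangle+\tfrac12\|u\|^q\qquad\forall y,u\in X^*.\tag{4}$$

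In a Hilbert space we take $p=2$ and $K=1$. In $L^r$ one may take $(p,K)=(2,1/(r-1))$ for $1<r\le2$, and $(p,K)=(r,4)$ for $r>2$. Every superreflexive space has an equivalent norm that is $p$-uniformly convex for some $p$ [19].

Write $J=\partial(\frac12\|\cdot\|^2)$ and $J_p=\partial(\frac1p\|\cdot\|^p)$. Let $N_C$ be the normal cone, and put $\operatorname{res}(x)=\operatorname{dist}(0,G(x)+N_C(x))$ for $x\in C$. The letter $M$ denotes positive constants that may change from line to line.

For $\gamma>0$, the conjugate $h$ of $\gamma\varphi$ is a positive multiple of $\|\cdot\|^p$. Define

$$V(x,y)=h(x)+\gamma\varphi(y)-\langle y,x\rangle\ge0 .$$

If $z=\gamma\nabla\varphi(y)$, then $y\in\partial h(z)$, $V(z,y)=0$, and (4) gives

$$V(x,y+u)\le V(x,y)+\langle u,z-x\rangle+\tfrac\gamma2\|u\|^q.\tag{5}$$

Minimizing the right side over $u$, and using that $h$ is Lipschitz on bounded sets, we obtain

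$$\|x-z\|^p\le MV(x,y),\qquad\text{and}\qquad V(x,y)\le M\|x-z\|\ \text{ on bounded sets}.\tag{6}$$

Taking $x=z$ in (5) and applying (6) at $y+u$ shows that $\nabla\varphi$ is uniformly continuous.

The operator $G$ is called:

- *quasimonotone* if $\langle G(x),x'-x\rangle>0$ implies $\langle G(x'),x'-x\rangle\ge0$;
- *pseudomonotone* if $\langle G(x),x'-x\rangle\ge0$ implies $\langle G(x'),x'-x\rangle\ge0$;
- *strongly pseudomonotone* if $\langle G(x),x'-x\rangle\ge0$ implies $\langle G(x'),x'-x\rangle\ge\nu_0\|x'-x\|^2$ for a fixed $\nu_0>0$.

## 3. Main results

We use the following conditions.

- **(A1)** $X$ is $p$-uniformly convex and $D\ne\emptyset$.
- **(A2)** $G$ is quasimonotone on $X$ and uniformly continuous on bounded sets.
- **(A3)** If $x_k\in C$, $x_k\rightharpoonup x$ and $\|G(x_k)\|\to0$, then $x\in D$.

Condition (A3) holds for monotone $G$. If $G$ is sequentially weakly continuous on $C$, its premise gives $G(x)=0$. Hence it also holds under the hypotheses of [1, Theorem 1] or [1, Theorem 2].

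Let $\psi,\mu\in\mathbb R$ and $\zeta>0$. We assume throughout that

$$\eta:=(1-\zeta)\psi+\zeta\mu\in[0,1).$$

Put $\gamma=\zeta/(1-\eta)$, $\kappa=\zeta\mu-\gamma\eta$, and

$$\Lambda:=\frac\gamma2+\max\Big\{\frac{-\kappa}{1-\eta},\frac{\kappa}{1+\eta}\Big\}
=\frac\zeta2\max\Big\{\frac{1+\eta-2\mu(1-\eta)}{(1-\eta)^2},\frac{1+2\mu}{1+\eta}\Big\}.\tag{7}$$

With $u_t=c_t-f_t$, the last line of (1) reads $a_{t+1}-a_t=\eta(a_t-a_{t-1})-\zeta u_t$. The invertible substitution $a_t-a_{t-1}=\zeta w_t$, $a_t=\gamma(y_t-\eta w_t)$ turns it into

$$y_{t+1}=y_t-u_t,\qquad w_{t+1}=\eta w_t-u_t,\qquad c_t=\gamma y_t+\kappa w_t.\tag{8}$$

This is the form that we carry over to Banach spaces.

### 3.1. The double inertial method in Banach spaces

**Algorithm 1.**

*Initialization.* Take $\theta\in(0,1)$, $0<\upsilon<2/(1+\theta)$, $s>0$, $0<\alpha_1\le\bar\alpha$, a bounded sequence $\{\delta_t\}\subset[1,\infty)$, and $y_1,w_1\in X^*$. Use either $\beta_t\equiv0$ or $\beta_t=1/(t+1)$.

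*Step 1.* Set $z_t=\gamma\nabla\varphi(y_t)$ and $c_t=z_t+\kappa\nabla\varphi(w_t)$.

*Step 2.* Compute

$$d_t=\operatorname*{argmin}_{x\in C}\big\{\alpha_t\langle G(c_t),x\rangle+\tfrac12\|x-c_t\|^2\big\},\qquad r_t=c_t-d_t.$$

The optimality condition provides $j_t\in J(r_t)$ with $n_t:=j_t-\alpha_tG(c_t)\in N_C(d_t)$.

*Step 3.* Let $g_t$ be a point of the ray $\{\upsilon\alpha_tG(d_t)+\lambda n_t:\lambda\ge0\}$ nearest to $j_t$. Set

$$u_t=\omega_tg_t,\qquad\omega_t=\min\Big\{1,\big(s[\langle g_t,r_t\rangle]_+/\|g_t\|^q\big)^{p-1}\Big\}.$$

*Step 4.* Set $y_{t+1}=(1-\beta_t)(y_t-u_t)$, $w_{t+1}=(1-\beta_t)(\eta w_t-u_t)$, and

$$\alpha_{t+1}=\min\Big\{\delta_t\alpha_t,\ \bar\alpha,\ \max\Big\{\ell_t,\frac{\alpha_1}{t+1}\Big\}\Big\},\qquad
\ell_t=\frac{\theta\|r_t\|}{\|G(c_t)-G(d_t)\|}.$$

An iteration uses two values of $G$ and one subproblem over $C$. By construction, $\|u_t\|^q\le s\langle u_t,r_t\rangle$ and $\alpha_1/t\le\alpha_t\le\bar\alpha$. In this subsection we assume (A1)–(A3) and

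- **(A4)** $s\Lambda<1$, and either $\inf_t\delta_t>1$ or $G$ is Lipschitz on bounded sets.

The first lemma adapts an argument of [5].

**Lemma 1.** *If $x_k\in C$, $x_k\rightharpoonup x$ and $\operatorname{res}(x_k)\to0$, then $x\in D$.*

*Proof.* By (A3) we may assume $\|G(x_k)\|\ge m>0$. Choose unit vectors $b_k$ with $\langle G(x_k),b_k\rangle\ge m$, and fix $x'\in C$. Since $\liminf\langle G(x_k),x'-x_k\rangle\ge0$, there are positive $\varepsilon_k\to0$ such that $x_k'=x'+\varepsilon_kb_k$ satisfies $\langle G(x_k),x_k'-x_k\rangle>0$. Quasimonotonicity gives $\langle G(x_k'),x_k'-x_k\rangle\ge0$. In the limit, $\langle G(x'),x'-x\rangle\ge0$. Finally, $x\in C$ because $C$ is weakly closed. □

**Lemma 2.** *Let $w,u\in X^*$, $P=\langle u,\nabla\varphi(w)\rangle$ and $\Delta=\varphi(w)-\varphi(\eta w-u)$. Then*

$$(1-\eta)\varphi(w)\le\Delta+\frac{\|u\|^q}{2(1-\eta)},\tag{9}$$

$$-P\le\Delta+\frac{\|u\|^q}{1-\eta},\qquad P\le\frac{1+\eta}{1+\eta^{q-1}}\Delta+\frac{\|u\|^q}{1+\eta}.\tag{10}$$

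*Proof.* By (4) at $y=0$, we have $\varphi\le\frac12\|\cdot\|^q$. Convexity therefore gives

$$\varphi(\eta w-u)\le\eta\varphi(w)+\tfrac12(1-\eta)^{1-q}\|u\|^q .$$

Since $q\le2$, this proves (9). Next, for every real $\lambda$,

$$0\le\varphi(w+\lambda u)\le\varphi(w)+\lambda P+\tfrac12|\lambda|^q\|u\|^q.\tag{11}$$

Take $\lambda=1/(1-\eta)$, multiply by $1-\eta$, and use (9). This gives the first inequality in (10).

By (4) at $y=\eta w$ and homogeneity,

$$\eta^{q-1}P+(1-\eta^q)\varphi(w)\le\Delta+\tfrac12\|u\|^q.$$

Bounding $\varphi(w)$ from below by (11) with $\lambda=-1/(1+\eta)$ yields

$$\frac{1+\eta^{q-1}}{1+\eta}P\le\Delta+\frac12\Big(1+\frac{1-\eta^q}{(1+\eta)^q}\Big)\|u\|^q .$$

It remains to show that the last coefficient is at most $(1+\eta^{q-1})/(1+\eta)^2$. With $\varepsilon=2-q\in[0,1)$, Bernoulli's inequalities give

$$\begin{aligned}
(1+\eta)^2+(1-\eta^q)(1+\eta)^\varepsilon&\le(1+\eta)^2+(1-\eta^2)(1+\varepsilon\eta)\\
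&\le2+2\eta\big(1+\varepsilon(1-\eta)\big)\le2+2\eta^{q-1},
\end{aligned}$$

as required. □

**Lemma 3.** *If $s\Lambda<1$, there are $B,\sigma>0$ with the following property. Put $E(x;y,w)=V(x,y)+B\varphi(w)$ and $c=\gamma\nabla\varphi(y)+\kappa\nabla\varphi(w)$. Whenever $\|u\|^q\le s\langle u,c-d\rangle$, every $x\in X$ satisfies*

$$E(x;y-u,\eta w-u)\le E(x;y,w)-\langle u,d-x\rangle-\sigma\big(\|u\|^q+\varphi(w)\big).$$

*Proof.* By (7) and (10), there is $B_0\ge0$ with $\kappa P\le B_0\Delta+(\Lambda-\gamma/2)\|u\|^q$. Apply (5) to $-u$, writing $z-x=(d-x)+(c-d)-\kappa\nabla\varphi(w)$. With $b=1/s-\Lambda>0$, we get

$$V(x,y-u)\le V(x,y)-\langle u,d-x\rangle-b\|u\|^q+B_0\Delta .$$

Add $b(1-\eta)$ times (9). The claim follows with $B=B_0+b(1-\eta)$ and $\sigma=b(1-\eta)^2/2$. □

Write $E_t(x)=E(x;y_t,w_t)$, and define

$$T_t=\|u_t\|^q+\varphi(w_t),\qquad e_t=\|r_t\|/\alpha_t+\|G(c_t)-G(d_t)\|.$$

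Since $n_t/\alpha_t\in N_C(d_t)$, we have $\operatorname{res}(d_t)\le e_t$. Also $\|r_t\|\le\bar\alpha e_t$.

**Lemma 4.** *The sequences $y_t,w_t,z_t,c_t,d_t,G(c_t),G(d_t)$ are bounded, and*

$$E_{t+1}(x)\le E_t(x)-\omega_t\upsilon\alpha_t\langle G(d_t),d_t-x\rangle-\sigma T_t+\beta_th(x)\qquad\forall x\in C.\tag{12}$$

*Proof.* The energy is convex in $(y,w)$, and $E(x;0,0)=h(x)$. Moreover, $\langle n_t,d_t-x\rangle\ge0$ for $x\in C$. Lemma 3 thus gives

$$E_{t+1}(x)\le(1-\beta_t)\big[E_t(x)-\omega_t\upsilon\alpha_t\langle G(d_t),d_t-x\rangle-\sigma T_t\big]+\beta_th(x).$$

The bracket dominates an energy, so it is nonnegative, and (12) follows.

For $x\in D$ we obtain $E_t(x)\le\max\{E_1(x),h(x)\}$. By coercivity, $y_t$ and $w_t$ are bounded, and hence so are $z_t$ and $c_t$. Condition (A2) makes $G$ bounded on bounded sets. Comparing $d_t$ with $x$ in Step 2 then bounds $d_t$. □

Fix $\bar\theta\in(\theta,1)$ with $\upsilon(1+\bar\theta)<2$, and put $\varrho=\theta/\bar\theta<1$. Call $t$ *regular* if $\alpha_t\|G(c_t)-G(d_t)\|\le\bar\theta\|r_t\|$. By Step 4,

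$$\alpha_{t+1}\le\max\{\varrho\alpha_t,\alpha_1/(t+1)\}\qquad\text{if $t$ is not regular}.\tag{13}$$

**Lemma 5.** *There is $m_0>0$ such that $T_t\ge m_0\|r_t\|^p$ for regular $t$. There are also $\delta>1$ and numbers $\alpha(\varepsilon)\in(0,\alpha_1]$, for $0<\varepsilon\le1$, such that $e_t\ge2\varepsilon$ implies:*

*(i) $\alpha_{t+1}\ge\min\{\delta\alpha_t,\alpha(\varepsilon)\}$;*

*(ii) $t$ is regular if $\alpha_t\le\alpha(\varepsilon)$;*

*(iii) $T_t\ge m_0(\varepsilon\alpha_t)^p$ if $t$ is regular.*

*If $G$ is $\nu$-Hölder on bounded sets, then $\alpha(\varepsilon)$ can be taken to be a constant multiple of $\varepsilon^{(1-\nu)/\nu}$.*

*Proof.* Let $t$ be regular with $r_t\ne0$. Comparison with $\lambda=\upsilon$ in Step 3 gives

$$\|g_t-j_t\|\le\vartheta\|r_t\|,\qquad\vartheta:=|1-\upsilon|+\upsilon\bar\theta<1.\tag{14}$$

Thus $\langle g_t,r_t\rangle\ge(1-\vartheta)\|r_t\|^2$ and $(1-\vartheta)\|r_t\|\le\|g_t\|\le2\|r_t\|$. Since $r_t$ is bounded and $q\le p$,

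$$\|u_t\|^q=\min\big\{\|g_t\|^q,\ (s\langle g_t,r_t\rangle/\|g_t\|)^p\big\}\ge m_0\|r_t\|^p.$$

A regular index also satisfies $e_t\le2\|r_t\|/\alpha_t$, which proves (iii).

Suppose that $G$ is Lipschitz on bounded sets, with constant $L$ on a ball containing the iterates. Then $\ell_t\ge\theta/L$ and $\alpha_t\ge\min\{\alpha_1,\theta/L\}$ for all $t$. Taking this minimum as $\alpha(\varepsilon)$ gives (i) and (ii) for any $\delta>1$.

Otherwise put $\delta=\inf\delta_t>1$. Uniform continuity and boundedness provide $L_\varepsilon>0$ with

$$\|G(c_t)-G(d_t)\|\le\max\{L_\varepsilon\|r_t\|,\theta\varepsilon/\delta\}\qquad\forall t.$$

In the Hölder case, $L_\varepsilon=M\varepsilon^{1-1/\nu}$ works. Let $e_t\ge2\varepsilon$. If $\|G(c_t)-G(d_t)\|\le\theta\varepsilon/\delta$, then $\|r_t\|\ge\varepsilon\alpha_t$ and so $\ell_t\ge\delta\alpha_t$. If not, then $\ell_t\ge\theta/L_\varepsilon$. Hence (i) and (ii) hold for any positive $\alpha(\varepsilon)\le\min\{\alpha_1,\theta/L_\varepsilon\}$. □

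The step sizes may become arbitrarily small. The next proof shows that the iterates move little while the step sizes recover.

**Lemma 6.** *Put $U_t=\sum_{t\le k\le t+\sqrt t}T_k$. If $U_t\to0$ and $z_t\rightharpoonup z$ along an infinite set of indices, then $z\in D$.*

*Proof.* All limits are taken along the given set. Fix $\varepsilon\in(0,1]$ and put $a=\min\{\varepsilon,\alpha(\varepsilon)\}$. Let $t''$ be the first $k\ge t$ with $e_k<2\varepsilon$ or $k>t+\sqrt t$. By Lemma 5(i), there is $t'\in[t,t'']$ such that $\alpha_k<a$ on $[t,t')$ and $\alpha_k\ge a$ on $[t',t'')$.

*The first interval.* On $[t,t')$, consecutive step sizes grow by a factor of at least $\delta$. Since $\alpha_t\ge\alpha_1/t$,

$$t'-t=O(\log t),\qquad\sum_{t\le k<t'}\alpha_k\le\frac{\delta\varepsilon}{\delta-1},\qquad\sum_{t\le k<t'}\beta_k\to0.$$

If $t'>t$, then $t$ is regular by Lemma 5(ii). Along such indices, $T_t\to0$ gives $r_t\to0$ and $w_t\to0$. Hence $\|z_t-d_t\|\to0$, and $E_t(d_t)\to0$ by (6).

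Summing (12) over $[t,t')$ with the fixed point $x=d_t$ gives $E_{t'}(d_t)\le M\varepsilon+o(1)$, where $M$ does not depend on $\varepsilon$. By (6),

$$\|z_{t'}-z_t\|\le M\varepsilon^{1/p}+o(1).$$

This bound is trivial if $t'=t$.

*The second interval.* A regular index in $[t',t'')$ would give $U_t\ge m_0(\varepsilon a)^p$. So for large $t$ there is none, and (13) gives $\alpha_{k+1}\le\varrho\alpha_k$ on this interval. Since $a\le\alpha_k\le\bar\alpha$ there, $t''-t'$ stays bounded. Step 4 and $U_t\to0$ now give $\|y_{t''}-y_{t'}\|\to0$, and therefore $\|z_{t''}-z_{t'}\|\to0$.

*Conclusion.* We have $t''-t=O(\log t)$. For large $t$ it follows that $t''\le t+\sqrt t$, so $e_{t''}<2\varepsilon$ and $\varphi(w_{t''})\le U_t$. Consequently,

$$\operatorname{res}(d_{t''})<2\varepsilon,\qquad\|d_{t''}-z_t\|\le2\bar\alpha\varepsilon+M\varepsilon^{1/p}+o(1).$$

A diagonal choice with $\varepsilon\to0$ yields points of $C$ that converge weakly to $z$ and whose residuals tend to zero. Lemma 1 gives $z\in D$. □

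**Theorem 1.** *Assume (A1)–(A4), and run Algorithm 1.*

*(i) If $\beta_t\equiv0$, then $\{c_t\}$ is bounded and all its weak cluster points lie in $D$. If also $J_p$ is single-valued and weakly sequentially continuous, then $\{c_t\}$ converges weakly to a point of $D$.*

*(ii) If $\beta_t=1/(t+1)$, then $\{c_t\}$ converges strongly to the point of least norm in $D$. No assumption on $J_p$ is needed.*

*(iii) For either choice of $\beta_t$, if $G$ is $\nu$-Hölder on bounded sets with $0<\nu\le1$, then*

$$\min_{t\le k\le2t}\big(\operatorname{res}(d_k)+\|c_k-d_k\|\big)=o(t^{-\nu/p}).$$

*Proof.* (i) By (12), $\sum T_t<\infty$ and $E_t(x)$ converges for every $x\in D$. Thus $U_t\to0$ and $c_t-z_t\to0$. By Lemma 6, all weak cluster points lie in $D$.

Let $x,x'$ be two of them. Since $E_t(x)-E_t(x')$ converges, so does $\langle y_t,x-x'\rangle$. Under the additional assumption, $y_t$ is a fixed positive multiple of $J_p(z_t)$. Passing to the two subsequences gives $\langle J_p(x)-J_p(x'),x-x'\rangle=0$. Strict convexity gives $x=x'$.

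(ii) The point $x^*$ of least norm minimizes $h$ over $D$. Hence there is $\xi\in\partial h(x^*)$ with $\langle\xi,x-x^*\rangle\ge0$ for all $x\in D$, and $V(x^*,\xi)=0$. By convexity of $V(x^*,\cdot)$,

$$\begin{aligned}
V(x^*,y_{t+1})&\le V(x^*,y_{t+1}+\beta_t\xi)+\beta_t\langle\xi,x^*-z_{t+1}\rangle\\
&\le(1-\beta_t)V(x^*,y_t-u_t)+\beta_t\langle\xi,x^*-z_{t+1}\rangle .
\end{aligned}$$

With $E_t=E_t(x^*)$, Lemma 3 gives

$$E_{t+1}\le(1-\beta_t)(E_t-\sigma T_t)+\beta_t\langle\xi,x^*-z_{t+1}\rangle.\tag{15}$$

Multiplying by $t+1$ and summing, we obtain

$$tE_t\le E_1+\sum_{k=2}^t\langle\xi,x^*-z_k\rangle.\tag{16}$$

Fix $\varepsilon>0$. By Lemma 6 and weak compactness, there is $\chi>0$ such that $\langle\xi,x^*-z_k\rangle\le\varepsilon$ whenever $k\ge1/\chi$ and $U_k\le\chi$.

By (12), $\sum_{k\le2t}T_k=O(\log t)$, so $\sum_{k\le t}U_k=O(\sqrt t\log t)$. Only $o(t)$ indices $k\le t$ can therefore have $U_k>\chi$. The terms in (16) are bounded, so $\limsup E_t\le\varepsilon$. Thus $E_t\to0$, which gives $z_t\to x^*$, $w_t\to0$ and $c_t\to x^*$.

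(iii) In both cases,

$$\sum_{k=t}^{2t}T_k\to0.\tag{17}$$

For $\beta_t\equiv0$ this follows from summability. For $\beta_t=1/(t+1)$, sum (15) and use (ii).

It suffices to prove $\min_{t\le k\le2t}e_k=o(t^{-\nu/p})$. Suppose instead that, for some $\chi>0$ and infinitely many $t$, we have $e_k\ge2\varepsilon$ on $[t,2t]$ with $\varepsilon=\chi t^{-\nu/p}$. Then $\alpha(\varepsilon)$ is a constant multiple of $t^{-(1-\nu)/p}$. For large such $t$, Lemma 5(i) and $\alpha_t\ge\alpha_1/t$ give $\alpha_k\ge\alpha(\varepsilon)$ on $[3t/2,2t+1]$.

Let $[3t/2,2t]$ contain $n$ indices, of which $N$ are regular. Since $(1-\nu)/p<1$, (13) gives $\alpha_{k+1}\le\varrho\alpha_k$ at the other indices. With $\bar\delta=\sup\delta_k$,

$$\alpha(\varepsilon)\le\alpha_{2t+1}\le\bar\alpha\,\bar\delta^{N}\varrho^{\,n-N}.$$

Taking logarithms gives $N\ge t/M$ for large $t$. By Lemma 5(iii), each of these regular indices has $T_k\ge m_0(\varepsilon\alpha(\varepsilon))^p\ge1/(Mt)$. This contradicts (17). □

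### 3.2. The unmodified method in Hilbert spaces

We return to (1)–(2), now with any $\upsilon>0$. Define

$$Q(k)=(2-\upsilon\theta)k^2-2(1+\upsilon-\upsilon\theta)k+2\upsilon(1-\theta).$$

We have $Q(0)>0$ and $Q(1)=-\upsilon\theta<0$. If $\upsilon\theta<2$, the roots of $Q$ therefore satisfy $0<s^-<1<s^+$, where

$$s^\pm=\frac{1+\upsilon-\upsilon\theta\pm\sqrt{(1-\upsilon)^2+\upsilon\theta(2-\upsilon\theta)}}{2-\upsilon\theta}.$$

**Theorem 2.** *Let $X$ be a Hilbert space, let (A1)–(A3) hold, and let $G$ be Lipschitz. Suppose that*

$$\upsilon\theta<2\qquad\text{and}\qquad s^+\Lambda<1.\tag{18}$$

*Then the sequence $\{a_t\}$ of (1)–(2) converges weakly to a point of $D$, and $\min_{k\le t}\|c_k-d_k\|=o(t^{-1/2})$. If $G$ is also strongly pseudomonotone, then $\{a_t\}$ converges R-linearly to the unique solution.*

*Proof.* Let $L$ be a Lipschitz constant. By (2), $\alpha_t\ge\min\{\alpha_1,\theta/L\}$, and the summability of the increments makes $\alpha_t$ convergent [1, Lemma 3]. Thus $\theta_t:=\theta\alpha_t/\alpha_{t+1}\to\theta$.

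Put $r_t=c_t-d_t$, $u_t=c_t-f_t$ and $n_t=r_t-\alpha_tG(c_t)\in N_C(d_t)$. The projection onto $H_t$ gives $\lambda_t\ge0$ with

$$u_t=\upsilon\alpha_tG(d_t)+\lambda_tn_t,\qquad\langle n_t,f_t-d_t\rangle\le0,\qquad\lambda_t\langle n_t,f_t-d_t\rangle=0.$$

Since $f_t-d_t=r_t-u_t$, rule (2) yields

$$\begin{aligned}
\langle u_t,r_t-u_t\rangle&=\upsilon\alpha_t\langle G(d_t),f_t-d_t\rangle\\
&\ge\upsilon\langle r_t,r_t-u_t\rangle-\tfrac{\upsilon\theta_t}2\big(\|r_t\|^2+\|r_t-u_t\|^2\big).
\end{aligned}$$

For large $t$, let $s_t^\pm$ be the roots of $Q$ with $\theta_t$ in place of $\theta$. The last inequality becomes

$$\|u_t\|^2+s_t^-s_t^+\|r_t\|^2\le(s_t^-+s_t^+)\langle u_t,r_t\rangle .$$

By Cauchy–Schwarz, $s_t^-\|r_t\|\le\|u_t\|\le s_t^+\|r_t\|$. Substituting $\|r_t\|\ge\|u_t\|/s_t^+$ on the left gives $\|u_t\|^2\le s_t^+\langle u_t,r_t\rangle$.

Choose $s\in(s^+,1/\Lambda)$. By (8) and Lemma 3, for all large $t$ and all $x\in D$,

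$$E_{t+1}(x)\le E_t(x)-\upsilon\alpha_t\langle G(d_t),d_t-x\rangle-\sigma T_t,\tag{19}$$

where $z_t=\gamma y_t$ and $E_t(x)=\frac1{2\gamma}\|z_t-x\|^2+\frac B2\|w_t\|^2$.

Hence $\sum(\|r_t\|^2+\|w_t\|^2)<\infty$, which gives the stated rate. Moreover, $\|z_t-x\|$ converges, and $a_t-z_t$, $d_t-z_t$ and $\operatorname{res}(d_t)$ tend to zero. By Lemma 1, all weak cluster points lie in $D$. They coincide by the argument in Theorem 1(i).

Under strong pseudomonotonicity, $\langle G(d_t),d_t-x\rangle\ge\nu_0\|d_t-x\|^2$. The identity $z_t-x=(d_t-x)+r_t-\kappa w_t$ gives $E_t(x)\le M(\|d_t-x\|^2+T_t)$ for large $t$. By (19), $E_t(x)$ eventually decreases by a fixed factor less than one. Since $a_t=z_t-\gamma\eta w_t$, the convergence is R-linear. □

**Remark 1.** Condition (3) implies (18). Indeed, $Q(2)=4-2\upsilon(1+\theta)>0$ gives $s^+<2$, so it suffices to show $2\Lambda<1$. Expansion gives

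$$F=(1-\eta)^2-\zeta\big(1+\eta-2\mu(1-\eta)\big),$$

which handles the first entry in (7). Next, $F>0$ implies $\zeta^2\mu(1+\mu)<1-\zeta$, which is equivalent to $\zeta(1+\mu)<1$. Thus $\zeta(1+2\mu)<1+\zeta\mu\le1+\eta$, which handles the second entry.

Theorem 2 therefore contains the convergence statements and the rate order of [1, Theorems 1 and 2]. It also removes the restriction in the linear convergence result [1, Theorem 4], where the inertial parameters are bounded in terms of $\nu_0/L$.

**Remark 2.** In a Hilbert space, Step 3 of Algorithm 1 gives $g_t=c_t-f_t$. Under (3) we may take $s=2$, and then (14) gives $\omega_t=1$ at every regular index. With $\beta_t\equiv0$, these iterations are exactly (1). The step size rule is that of [1, Eq. (14)], with a floor and a cap in place of summable growth.

### 3.3. Sharpness of the threshold

**Theorem 3.** *In each case below there is a Lipschitz, strongly pseudomonotone operator on $X=C=\mathbb R^2$, with $D=\{0\}$, for which the method fails to converge from suitable initial data:*

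*(i) the method (1)–(2) with $\delta_t\equiv1$ and $\rho_t\equiv0$, if $\upsilon\theta\ge2$, or if $\upsilon\theta<2$ and $s^+\Lambda>1$;*

*(ii) Algorithm 1 with $\beta_t\equiv0$ and $\bar\alpha=1$, if $\min\{s,\upsilon(1+\theta)\}\Lambda>1$.*

*Proof.* In case (i), choose $k>1/\Lambda$ with $Q(k)\le0$: take $k=s^+$ if $\upsilon\theta<2$, and any sufficiently large $k$ otherwise. Put $m=k/\upsilon$. In case (ii), put $m=1+\theta$ and $k=\min\{s,\upsilon m\}$.

Identify $\mathbb R^2$ with the complex plane. For $|\tau|=1$, $\tau\ne1$, the sequences

$$u_t=k\tau^t,\qquad y_t=\frac{k\tau^t}{1-\tau},\qquad w_t=\frac{k\tau^t}{\eta-\tau},\qquad c_t=c\tau^t$$

satisfy (8) with $c=k\big(\frac\gamma{1-\tau}+\frac\kappa{\eta-\tau}\big)$. We have

$$\operatorname{Re}c=k\Big(\frac\gamma2+\kappa\operatorname{Re}\frac1{\eta-\tau}\Big).$$

Since $k\Lambda>1$, either $\tau=-1$ or a choice of $\tau$ near $1$ gives $\operatorname{Re}c>1$. Put $d=c-1$, so that $\operatorname{Re}d>0$ and $0<|d|<|c|$.

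Let $A_1,A_2:[0,\infty)\to(0,\infty)$ be continuous, affine on $[|d|,|c|]$, and constant on either side of this interval, with

$$A_1(|d|)=\frac m{|d|^2},\quad A_1(|c|)=\frac1{|c|^2},\quad A_2(|d|)=\operatorname{Re}d,\quad A_2(|c|)=\operatorname{Re}c .$$

Define

$$G(x)=A_1(|x|)\big(A_2(|x|)-i\operatorname{Im}c\big)x .$$

This map is Lipschitz. Since $A_2$ is nondecreasing and at least $\operatorname{Re}d$, the map $x\mapsto A_2(|x|)x$ is the gradient of a strongly convex function. Adding a skew linear map preserves strong monotonicity. As $\inf A_1>0$, the operator $G$ is strongly pseudomonotone, and $D=\{0\}$.

By construction, $G(c\tau^t)=\tau^t$ and $G(d\tau^t)=m\tau^t$. If $\alpha_t=1$, either method therefore produces $d_t=d\tau^t$, $r_t=\tau^t$, $n_t=0$ and $u_t=k\tau^t$.

In case (i), $Q(k)\le0$ is equivalent to $2(1-m)(1-k)\le\theta(1+(1-k)^2)$, so (2) gives $\alpha_{t+1}=1$. In case (ii), $\ell_t=1$ gives the same conclusion. Starting on this orbit with $\alpha_1=1$, the method stays on it. Both $|c_{t+1}-c_t|$ and, in case (i), $|a_{t+1}-a_t|=\zeta|w_{t+1}|$ are positive constants, so the iterates do not converge. □

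**Remark 3.** The results have the following limitations.

(i) The boundary case $s^+\Lambda=1$ is not decided.

(ii) Algorithm 1 needs the constant $K$ of the space, and its subproblem may cost more than a Euclidean projection.

(iii) The sublinear rates concern the best iterate.

## 4. Examples

The examples below are analytic. No numerical experiments were run.

**Example 1.** The experiments in [1] use $\theta=0.6$ and $\upsilon=0.9$, for which $s^+\approx1.5435$. Table 2 compares the admissible relaxation parameters.

**Table 2.** Supremum of admissible $\zeta$, rounded to three decimals.

| $(\psi,\mu)$ | $(0,0)$ | $(0,0.2)$ | $(0,1)$ | $(0.1,1)$ | $(0.4,0.4)$ |
|---|---|---|---|---|---|
| Condition (3) | 1.000 | 0.833 | 0.500 | 0.455 | 0.391 |
| Condition (18) | 1.296 | 0.968 | 0.522 | 0.479 | 0.507 |

Inertia larger than one is also admissible. For $(\psi,\mu,\zeta)=(0,3,0.2)$ we get $\Lambda=0.4375$, so (18) holds.

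**Example 2.** For Lipschitz operators, the exponent $1/p$ cannot be increased uniformly in the dimension. We use a chain construction in the spirit of [16].

Let $X=C=\ell_p^n$ with $n\ge4$, and let $Z=\{x:\sum_ke^{-x_k}\le1\}$. For $x\notin Z$, let $b(x)$ be the unique vector of the form $(1,\dots,1,\lambda,0,\dots,0)$, with $0<\lambda\le1$, such that $\sum_kb_k(x)e^{-x_k}=1$. Any two vectors of this form are comparable coordinatewise. Put $\pi_k(x)=b_k(x)e^{-x_k}$, and define

$$G(x)=-\min\{1,\operatorname{dist}(x,Z)\}\frac{\pi(x)}{\|\pi(x)\|_q}\quad(x\notin Z),\qquad G=0\ \text{ on }Z.$$

For $y\notin Z$, the inequality $e^a\ge1+a$ gives

$$\sum_kb_k(y)e^{-x_k}\ge1+\langle\pi(y),y-x\rangle.\tag{20}$$

Suppose that $\langle G(x),y-x\rangle\ge0$ and $y\notin Z$. If $x\in Z$, the left side of (20) is at most $1$. If $x\notin Z$, then (20) with $x$ and $y$ exchanged gives $b(x)\ge b(y)$, and the left side is again at most $1$. Hence $\langle G(y),y-x\rangle\ge0$, so $G$ is pseudomonotone.

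Along a segment outside $Z$, the map $\pi$ is continuous and piecewise smooth. If $i$ is its last nonzero coordinate, then $\dot\pi_k=-\pi_k\dot x_k$ for $k<i$ and $\dot\pi_i=\sum_{k<i}\pi_k\dot x_k$. Thus $\|\dot\pi\|_q\le2\|\pi\|_q\|\dot x\|_p$, and $G$ is Lipschitz with $L=5$.

If $x$ is supported on the first $k\le n-3$ coordinates, then $G(x)$ is supported on the first $k+1$. Also $\operatorname{dist}(x,Z)\ge\log3>1$, so $\operatorname{res}(x)=1$. The solution $(\log n,\dots,\log n)$ has norm $R=n^{1/p}\log n$.

Consider any method that starts at $0$ and uses only coordinates already present in values of $G$. Algorithm 1 with $y_1=w_1=0$ is such a method. After $t=n-3$ evaluations its residual is still $1$. It therefore admits no bound $MLR\,t^{-\chi}$ with $\chi>1/p$ and $M$ independent of $n$.

## 5. Conclusions

Under (A1)–(A4), constant double inertia can be used in every $p$-uniformly convex Banach space, without Lipschitz continuity, line searches or summable step size growth. The same energy estimate determines, up to its boundary, the convergence region of the Hilbert space method of [1]. It also gives linear convergence throughout that region for strongly pseudomonotone Lipschitz operators.

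We leave open the boundary case, the weak convergence of the unanchored method in $L^r$, and the extension to Riemannian manifolds.
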